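\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On Global Convergence and Convergence Stability under Gaussian Errors for Piecewise Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

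\begin{document}
\maketitle

\begin{abstract}
The projected subgradient method with isotropic Gaussian errors is studied for finite compositions $f$ of analytic mappings and the maximum operator on a cube. Let $\gamma_k\to0$ be non-summable step sizes, let $\sigma_k^2$ be the variances of the errors, and suppose that $\frac12\gamma_k\sigma_k^2\log\sum_{j<k}\gamma_j\to\theta\in(0,\infty)$. It is proved that the limit points of the method almost surely fill a well of $f$ up to height $\theta$ above a local minimum. Minima deeper than $\theta$ are stable, and shallower ones are not. The function values converge in probability to the global minimum if $\theta$ exceeds the largest depth of a non-global minimum, and they do not if $\theta$ is smaller than that depth. For small steps and small, nearly constant $\gamma_k\sigma_k^2$, the Gibbs law for stationary distributions and the Arrhenius law for exit times are proved on the logarithmic scale. No weak convexity or nondegeneracy is assumed, and the errors need not be large compared with the subgradients. An example shows that the Gibbs law fails when the analytic mappings are replaced by differentiable ones.
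\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\[\mathrm{Minimize}\quad f(x),\quad x\in\Omega,\]
where $\Omega\subset\R^n$ is a compact cube and $f$ is built from finitely many analytic mappings and maximum operators. The usual training losses of networks with ReLU units or max pooling have this form.

Deng, Li and Li \cite{DLL} asked where a method converges on such a function when its computations are slightly wrong. They proved that a stationary point is \emph{convergence-stable} exactly when it is an isolated local minimum point. Their model of errors is deterministic: the method is assumed never to climb more than a small amount $\lambda$ above its initial value. They closed by asking how stability depends quantitatively on the step size and what happens under Gaussian errors, and they suggested that randomness might turn local results into global ones.

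We take up these questions for the projected subgradient method
\begin{equation}\label{eq:method}
x_{k+1}=\Pi\big(x_k-\gamma_k(g_k+\sigma_k\xi_k+\beta_k+\sigma_k\zeta_k)\big).
\end{equation}
Here $\Pi$ is the projection onto $\Omega$, the vector $g_k$ is a subgradient at $x_k$ (the output of backpropagation is allowed), and $\xi_k$ is a standard Gaussian vector. The last two terms are optional. The term $\beta_k$ is an arbitrary bias, such as a rounding error, and $\sigma_k\zeta_k$ is a centered error, such as minibatch noise. We assume $\norm{\beta_k},\norm{\zeta_k}\le\eps_k$. Define the \emph{time} and the \emph{temperature} by
\[t_k:=\sum_{j<k}\gamma_j,\qquad T_k:=\tfrac12\gamma_k\sigma_k^2.\]

The answers are expressed through the sublevel sets of $f$. Let $H(x,y)$ be the least $c$ such that $x$ and $y$ lie in one connected component of $\{f\le c\}$. The \emph{well} of height $h\ge0$ above $x$, and the \emph{depth} of $x$ in the sense of Hajek \cite{Hajek}, are
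\[W(x,h):=\{y:H(x,y)\le f(x)+h\},\qquad \dep(x):=\inf\{H(x,y)-f(x):f(y)<f(x)\}.\]
A point of positive depth is a local minimum point, and global minimum points have infinite depth. Put $\theta^*:=\sup\{\dep(x):f(x)>\min f\}$, with $\theta^*=0$ if $f$ is constant.

The first two theorems concern schedules with
\begin{equation}\label{eq:schedule}
\gamma_k\to0,\qquad \eps_k\to0,\qquad t_k\to\infty,\qquad T_k\log t_k\to\theta\in(0,\infty).
\end{equation}
Let $\Lambda$ be the random set of limit points of $\{x_k\}$, and let $f_\infty:=\min_\Lambda f$.

\begin{theorem}[Where to converge]\label{thm:where}
Assume \eqref{eq:schedule}.
\begin{enumerate}[label=\roman*.]
\item Almost surely, every $p\in\Lambda$ with $f(p)=f_\infty$ has $\dep(p)\ge\theta$ and satisfies
\[\{y:H(p,y)<f(p)+\theta\}\ \subseteq\ \Lambda\ \subseteq\ \{y:H(p,y)\le f(p)+\theta\}.\]
\item $f(x_k)\to f_\infty$ in probability.
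\end{enumerate}
\end{theorem}

So the method explores a well up to height $\theta$ and no further, while at a typical moment it sits near the bottom. The number $\theta$ takes over the role of the tolerance $\lambda$ of \cite{DLL}, and it can be read off from the schedule.

\begin{theorem}[Convergence stability and global convergence]\label{thm:stable}
Assume \eqref{eq:schedule}.
\begin{enumerate}[label=\roman*.]
\item Let $x^*\in\Omega$, and start \eqref{eq:method} at index $k_0$ from a point $x$. As $k_0\to\infty$ and $x\to x^*$,
\[\PP\big(f_\infty=f(x^*)\big)\to\begin{cases}1,&\dep(x^*)>\theta,\\0,&\dep(x^*)<\theta.\end{cases}\]
In the first case, for each $h>\theta$, the probability that all iterates lie in $W(x^*,h)$ also tends to $1$.
\item If $\theta>\theta^*$, then $f(x_k)\to\min f$ in probability from every initial point. If $\theta<\theta^*$, then $\PP(f_\infty>\min f)>0$ from every initial point.
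\end{enumerate}
\end{theorem}

For example, with errors of fixed variance $\sigma^2$ and steps $\gamma_k\sim c/\log k$, the threshold for global convergence is $c=2\theta^*/\sigma^2$. With $\gamma_k\sim k^{-a}$, $0<a<1$, and $T_k\sim c/\log k$, it is $c=\theta^*/(1-a)$. In the second example $\sigma_k\to\infty$, so bounded minibatch noise is covered. Schedules with $\sigma_k\to0$ are covered too.

The third theorem concerns a fixed temperature. Call a process \eqref{eq:method} with $t_k\to\infty$ an \emph{$\eps$-run at temperature $T$} if $T\le\eps$ and, for all $k$,
\[\gamma_k\le\eps,\qquad\eps_k\le\eps,\qquad|T_k/T-1|\le\eps.\]
No relation between $\gamma_k$ and $T$ is imposed.

\begin{theorem}[Gibbs and Arrhenius laws]\label{thm:gibbs}
Let $\eta>0$.
\begin{enumerate}[label=\roman*.]
\item Let $U\subseteq\Omega$ be nonempty and open. If $\eps$ is small enough and the iterates of an $\eps$-run all have the same law $\pi$, then
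\[\big|T\log\pi(U)+\inf_Uf-\min f\big|\le\eta.\]
\item Let $x^*$ minimize $f$ on a closed set $K\subsetneq\Omega$, and suppose $\lambda:=\inf_{y\notin K}H(x^*,y)-f(x^*)>0$. If $\eps$ is small enough, the time $t_{\rm exit}$ at which an $\eps$-run from $x^*$ first leaves $K$ satisfies $|T\log t_{\rm exit}-\lambda|\le\eta$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

Laws of this kind are classical for finite Markov chains \cite{Hajek} and for diffusions with smooth potentials \cite{FW,HKS}. Annealed gradient iterations on smooth functions were analyzed by Kushner \cite{Kushner} and by Gelfand and Mitter \cite{GM}. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} determined the long-run distribution of stochastic gradient descent for smooth objectives and more general noise.

For nonsmooth nonconvex objectives, the theory of \eqref{eq:method} with errors of bounded variance has concerned local properties. Limit points are Clarke critical \cite{DDKL}, and stationary distributions concentrate on the critical set as the step tends to zero \cite{BHS}. Certain non-minimizing points are avoided \cite{DDJ,LiHu}, while others can attract the iterates \cite{JLi}. Borkar \cite{Borkar} studies a discontinuity across a manifold. Global guarantees are available for subgradient Langevin schemes with weakly convex potentials, when the step is small compared with the temperature \cite{JLMS}. We know of no earlier result that identifies the minima selected by \eqref{eq:method}, or its threshold for global convergence, on general piecewise analytic functions.

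Two standard approaches are unavailable here. First, the method need not resemble a Langevin diffusion near a kink. For $f(x)=|x|$ on $\R$ with constant $\gamma$ and $\sigma$, stationarity of $\E x_k^2$ gives $\E f(x_k)=T+\gamma/2$. The Gibbs measure gives $T$, and the ratio $1+\sigma^{-2}$ does not improve as $\gamma\to0$. Second, the natural large deviation upper bound for paths (cf.\ \cite{DEW}) is not a lower bound. For $f(x)=-|x|$, resting at $0$ solves the subgradient inclusion at no cost, yet the iterates are exponentially unlikely to remain near $0$.

The proof rests on the notion of $\delta$-stationarity used in \cite{DLL}. We show that the errors can push the iterates to a $\delta$-stationary point $z$ from any nearby point $x$ with probability at least about $\exp(-\delta\norm{x-z}/T)$, however the kinks are arranged. A minimization argument, in the spirit of the slope determination theorem of Daniilidis and Salas \cite{DS}, then joins every point to a stationary point by a free descent and an optimal climb. There are only finitely many components of stationary points. This lets us finish by counting crossings of cuts in a finite set, an idea used for finite chains by Connors and Kumar \cite{CK}. The outcome is a single inequality, the \emph{balance lemma}, on which all three theorems are built.

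Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:example} shows that differentiable pieces are not enough. The balance lemma is proved in Section~\ref{sec:balance}, Theorem~\ref{thm:gibbs} in Section~\ref{sec:gibbs}, and Theorems~\ref{thm:where} and~\ref{thm:stable} in Section~\ref{sec:stability}. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Results quoted from the literature are labeled as propositions.

\subsection*{Sets and Euclidean spaces}
Open sets, open balls $B(x,r)$ and closed balls $\bar B(x,r)$ are taken relative to $\Omega$. The normal cone is $N_\Omega(x):=\{\nu:\inn{\nu}{y-x}\le0\text{ for all }y\in\Omega\}$.

\begin{proposition}[\cite{vdDM}]\label{prop:tame}
Suppose a subset of $\Omega$ is defined by a first-order formula from polynomials and restrictions of analytic functions to compact semi-analytic sets. Then it has finitely many connected components, and any two points of a component are joined inside it by a Lipschitz curve.
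\end{proposition}

\begin{proposition}[Skorokhod map, \cite{KLRS}]\label{prop:skorokhod}
Coordinatewise reflection in $\Omega$ defines a map $\Gamma$ on right-continuous paths with left limits that start in $\Omega$. It is Lipschitz for the uniform norm. If $\psi$ is a step function with values $\psi_0,\psi_1,\dots$, then $\Gamma\psi$ has values $x_0=\psi_0$ and $x_{k+1}=\Pi(x_k+\psi_{k+1}-\psi_k)$. If $\psi$ is absolutely continuous, so is $x=\Gamma\psi$, and $x'\in\psi'-N_\Omega(x)$ almost everywhere.
\end{proposition}

\subsection*{Mappings and functions}
We use only the following description of $f$. Finitely many compact semi-analytic sets $Q_s$ cover $\Omega$, and on $Q_s$ the function $f$ equals a function $f^s$ that is analytic near $Q_s$ in $\R^n$. To obtain this from a composition, write each maximum through absolute values $|z_i|$, as in \cite[Section 4]{DLL}. For a vector $s$ of signs $\pm1$, replace each $|z_i|$ by $s_iz_i$, and let $Q_s$ be the set where all $s_iz_i\ge0$.

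By a \emph{subgradient} at $x$ we mean an element of
\[D(x):=\operatorname{conv}\{\nabla f^s(x):x\in Q_s\}.\]
Backpropagation returns an element of this set, whichever number in $[-1,1]$ it uses for the derivative of $|\cdot|$ at $0$. Fix $L\ge1$ that bounds the norms of all subgradients.

\subsection*{Terminologies in optimization}
The \emph{slope} of $f$ at $z$ is
\[\delta(z):=\limsup_{\Omega\ni x\to z}\frac{\max\{f(z)-f(x),0\}}{\norm{x-z}}.\]
It is the least $\delta$ for which $z$ is $\delta$-stationary in the sense of \cite{DLL}. Let $\Sigma:=\{z:\delta(z)=0\}$ be the set of \emph{stationary points}. We call $z$ \emph{critical} if $0\in D(z)+N_\Omega(z)$. The values of $f$ at such points are the \emph{stationary values} and the \emph{critical values}.

The following facts are essentially known \cite{BDL,BP,DLL}. We include the short proof.

\begin{lemma}\label{lem:basic}
The map $D$ has a closed graph, $f$ is $L$-Lipschitz, and the following hold.
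\begin{enumerate}[label=(\alph*)]
\item For each $z$, $\inn{g}{x-z}=f(x)-f(z)+o(\norm{x-z})$ as $x\to z$, uniformly in $g\in D(x)$.
\item Along an absolutely continuous curve $x(t)$ in $\Omega$, for almost every $t$ we have $(f\circ x)'=\inn{v}{x'}$ for all $v\in D(x)+N_\Omega(x)$.
\item There are finitely many critical values. The set $\Sigma$ has finitely many components. A Lipschitz function whose slope vanishes on $\Sigma$, such as $f$, is constant on each of them.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ is close to $z$, every $Q_s$ containing $x$ also contains $z$. This gives the closed graph, and Taylor's formula gives (a). By (a), $|f(x)-f(z)|\le(L+o(1))\norm{x-z}$ at every $z$, so $f$ is $L$-Lipschitz along segments.

For (b), let $t$ be an interior time at which $x$ and $f\circ x$ are differentiable. Then $x'(t)$ is orthogonal to $N_\Omega(x(t))$. If $t$ is a non-isolated point of $\{t:x(t)\in Q_s\}$, then $(f\circ x)'(t)=\inn{\nabla f^s(x(t))}{x'(t)}$. There are only countably many isolated points.

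For (c), Proposition~\ref{prop:tame} applies to $\Sigma$ and to the critical set. By (b), $f$ is constant along Lipschitz curves of critical points. If a Lipschitz function $F$ has slope zero on $\Sigma$ and $x(t)$ is a Lipschitz curve in $\Sigma$, then $F(x(t+s))\ge F(x(t))-o(|s|)$ for both signs of $s$. Hence $(F\circ x)'=0$ almost everywhere.
\end{proof}

Fix a finite set $P$ consisting of one point from each component of $\Sigma$.

The least $c$ in the definition of $H$ exists, since a decreasing intersection of compact connected sets is connected. Thus $W(x,h)$ is the component of $\{f\le f(x)+h\}$ that contains $x$. Joining points by segments shows that $H$ is $L$-Lipschitz in each variable, so
\begin{equation}\label{eq:wells}
W(x',h)\subseteq W\big(x,h+2L\norm{x-x'}\big).
\end{equation}
For $h>0$, a minimizer of $f$ on $W(x,h)$ is interior to this well. It is therefore stationary, and its component of $\Sigma$ lies in the well. Hence
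\begin{equation}\label{eq:anchor}
\text{for }h>0,\text{ the well }W(x,h)\text{ contains some }p\in P\text{ with }f(p)\le f(x).
\end{equation}

\subsection*{Terminologies in probability}
In \eqref{eq:method}, the numbers $\gamma_k,\sigma_k>0$ and $\eps_k\ge0$ are deterministic. There is a filtration $(\F_k)$ such that $x_k$, $g_k\in D(x_k)$ and $\beta_k$ are $\F_k$-measurable, while $\zeta_k$ and $\xi_k$ are $\F_{k+1}$-measurable. We require that $\E[\zeta_k\mid\F_k]=0$ and that $\xi_k$ is independent of $(\F_k,\zeta_k)$.

The initial point of an $\eps$-run may be random, $T$ always denotes its temperature, and $\eps\le\frac12$. The phrase ``for small $\eps$'' means uniformly over all $\eps$-runs, with a threshold depending on $f$ and on the data fixed beforehand.

An $\eps$-run restarted at index $k$, with its clock reset and conditioned on an event of $\F_k$, is again an $\eps$-run. So every bound for $\eps$-runs also holds conditionally after a stopping time. We use this without further comment.

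The $j$th \emph{block} is the set of indices with $j\le t_k<j+1$. Given a bounded stopping time $\tau$ and a set $U$, a \emph{$U$-entry} is an index $k<\tau$ that is the first in its block with $x_k\in U$. The event that $k$ is a $U$-entry belongs to $\F_k$. We write $\V(U)$ for the expected number of $U$-entries.

\begin{proposition}[Schilder's theorem, {\cite[Chapter 3]{FW}}]\label{prop:schilder}
Let $\mathsf B$ be a standard Brownian motion in $\R^n$, and let $S,c,\alpha,\eta>0$. The set $\mathcal K_c$ of absolutely continuous paths $w$ on $[0,S]$ with $w(0)=0$ and $\frac14\int\norm{w'}^2\le c$ is compact in the uniform norm. For small $T$,
\[\PP\big(\operatorname{dist}(\sqrt{2T}\,\mathsf B,\mathcal K_c)\ge\alpha\big)\le e^{-(c-\eta)/T}.\]
\end{proposition}

\section{Necessity of Regular Pieces}\label{sec:example}
A Langevin diffusion has the Gibbs measure as its stationary law for every Lipschitz potential. For the iteration \eqref{eq:method} this is false even on the logarithmic scale.

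\begin{example}\label{ex:main}
Let $A\ge1$ be large. Take a smooth $1$-periodic function $s:\R\to[0,1]$ with $s'\le\frac1{10}$ everywhere and $s'\le-A$ on an interval of length $1/(40A)$. Take a smooth $\chi:\R\to[0,1]$ that is supported in $(1,2)$ and equals $1$ on $[\frac43,\frac53]$. Choose $j_0$ with $2^{-j_0}\sup|\chi'|\le\frac12$. On $\Omega=[-1,1]^2$, put
\[\psi(u,v):=\sum_{j\ge j_0}4^{-j}\chi(2^jv)\,s(4^ju),\qquad f(u,v):=\frac u2-|u|+|v|+\psi(u,v).\]
The summands have disjoint supports, and $0\le\psi\le v^2$. Thus $\psi$ is differentiable everywhere, with a bounded gradient. So $f$ is a Lipschitz composition of differentiable mappings and the maximum operator. Its only global minimum point is $(-1,0)$, and $f\ge\min f+1$ on $\{u>0\}$.

Run \eqref{eq:method} with a constant step $\gamma$, with $\sigma_k=1$ and $\beta_k=\zeta_k=0$, and with $g_k$ computed by the chain rule. Then the stationary distribution satisfies
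\[\pi(\{u>0\})\to1\qquad\text{as }\gamma\to0.\]
The method selects the wrong well. The reason is that rare large gradients of $\psi$ carry the iterates to the right along the valley $v=0$. The verification is in Appendix~\ref{app:example}.
\end{example}

\section{Proof of the Balance Lemma}\label{sec:balance}
The goal of this section is the following substitute for reversibility.

\begin{lemma}[Balance lemma]\label{lem:balance}
Let $x\ne y$ be points of $\Omega$, and let $\eta>0$. There is $r_0>0$ with the following property. Fix $r,r'\in(0,r_0]$, and put $U_x=B(x,r)$ and $U_y=B(y,r')$. Then for small $\eps$ and every bounded stopping time $\tau$,
\[\V(U_y)\,e^{f(y)/T}\le e^{\eta/T}\Big(\V(U_x)\,e^{f(x)/T}+\PP(x_0\notin U_x)\,e^{H(x,y)/T}\Big).\]
\end{lemma}

We first describe the limit curves of the method and bound the probability of climbing from above. We then bound the probability of certain transitions from below. Finally we compare the two bounds across cuts.

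\subsection{From Iterates to Curves}
\begin{lemma}\label{lem:steps}
Let $\alpha,M>0$. For small $\eps$ and all $t\ge0$, the probability that $\norm{x_{k+1}-x_k}>\alpha$ for some $t_k\le t$ is at most $(t+1)e^{-M/T}$.
\end{lemma}
\begin{proof}
The $k$th step has length at most $(L+1)\eps+\sqrt{3\gamma_kT}\,(1+\norm{\xi_k})$. For small $\eps$ it exceeds $\alpha$ with probability at most $\exp(-c/(\gamma_kT))\le\gamma_ke^{-M/T}$, where $c=c(\alpha,n)>0$. Sum over $k$.
\end{proof}

A run satisfies
\begin{equation}\label{eq:rec}
x_{k+1}=\Pi(x_k-\gamma_kg_k+w_{k+1}-w_k),\qquad g_k\in D(x_k),\qquad w_0=0,
\end{equation}
with the \emph{error sums} $w_k=-\sum_{j<k}\gamma_j(\sigma_j\xi_j+\beta_j+\sigma_j\zeta_j)$. Since $\gamma_j^2\sigma_j^2=2\gamma_jT_j$, Doob's inequality shows that $\max_{t_k\le S}\norm{w_k}\to0$ in probability as $\eps\to0$, for each fixed $S$. Put $X(t)=x_k$ and $Y(t)=w_k$ for $t_k\le t<t_{k+1}$.

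\begin{lemma}\label{lem:curves}
Consider a sequence of deterministic recursions \eqref{eq:rec} whose largest steps tend to $0$. Suppose $Y$ converges uniformly on $[0,S]$ to an absolutely continuous path $w$. Then along a subsequence $X$ converges uniformly to an absolutely continuous curve with
\begin{equation}\label{eq:incl}
x'\in w'-D(x)-N_\Omega(x)\quad\text{almost everywhere.}
\end{equation}
\end{lemma}
\begin{proof}
Pass to a subsequence along which $x_0$ converges and the step functions with values $g_k$ converge weakly in $L^2$ to some $g$. The sums $\sum_{j<k}\gamma_jg_j$ then converge uniformly to $\int_0^tg$. By Proposition~\ref{prop:skorokhod}, $X$ converges uniformly to a curve with $x'\in w'-g-N_\Omega(x)$. The map $D$ is bounded, with convex values and a closed graph. So Mazur's lemma gives $g(t)\in D(x(t))$ almost everywhere.
\end{proof}

In particular, solutions of \eqref{eq:incl} with $w=0$ exist from every point. We call them \emph{free curves}. By Lemma~\ref{lem:basic}(b) they satisfy $(f\circ x)'=-\norm{x'}^2$, and hence $\norm{x'}\le L$.

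\subsection{The Probability of Climbing}
\begin{lemma}\label{lem:climb}
For each $\eta>0$ there is $\kappa>0$ with the following property. Fix $a<b$. For small $\eps$, a run with $f(x_0)\le a$ reaches $\{f\ge b\}$ by time $e^{\kappa/T}$ with probability at most $e^{-(b-a-\eta)/T}$.
\end{lemma}
\begin{proof}
Let $q$ be the number of critical values. Put $\kappa=\eta/(8q+8)$ and $R=e^{\kappa/T}$.

\emph{Step 1: a band without critical values.} Suppose $[a,b]$ contains no critical value, and let $h=b-a$. We show that the probability is at most $(R+1)e^{-(h-\kappa)/T}$. We may assume $h>\kappa$.

By compactness there is $\mu>0$ such that $\norm v\ge\mu$ whenever $v\in D(x)+N_\Omega(x)$ and $f(x)\in[a,b]$. Put $S_0=6h/\mu^2$ and $S=S_0+2$. Call a path on $[0,S]$ \emph{bad} if $f$ rises along it by at least $h$ between two times, or if $f$ stays in $[a,b]$ during an interval of length $S_0$.

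For a solution of \eqref{eq:incl}, write $w'=x'+v$ with $v\in D(x)+N_\Omega(x)$. By Lemma~\ref{lem:basic}(b),
\[\norm{w'}^2\ge4(f\circ x)'\qquad\text{and}\qquad\norm{w'}^2\ge\norm v^2+2(f\circ x)'.\]
Integrating one or the other inequality shows that a bad solution has $\frac14\int\norm{w'}^2\ge h$. Badness is preserved under uniform convergence to a continuous curve. Let $\mathcal K=\mathcal K_{h-\kappa/2}$. By Lemma~\ref{lem:curves} and compactness of $\mathcal K$, there is $\alpha>0$ such that, for small $\eps$, the path $X$ can be bad only if $\operatorname{dist}(Y,\mathcal K)\ge4\alpha$.

Now split $Y$ into its three parts. The bias contributes at most $\eps S$. By the maximal Azuma inequality, the $\zeta$-part exceeds $\alpha$ with probability at most $2n\exp(-c/(\eps^2T))$, where $c=c(\alpha,S,n)>0$. The Gaussian part has the law of $\sqrt{2T}\,\mathsf B(s_k)$, where $s_k=\sum_{j<k}\gamma_jT_j/T$. Here $|s_k-t|\le\eps(S+1)$ for $t_k\le t<t_{k+1}$ and $t\le S$. Apply Proposition~\ref{prop:schilder} on $[0,2S]$. Its compact set is equicontinuous, so this time change is negligible for small $\eps$. We obtain
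\[\PP(X\text{ is bad})\le e^{-(h-\kappa)/T}.\]

Suppose the run reaches $\{f\ge b\}$ by time $R$. Take the last index with $f\le a$ before its first arrival there. The run restarted at the beginning of that block is bad. There are at most $R+1$ possible blocks, which proves the bound.

\emph{Step 2: the general case.} Choose at most $q+1$ disjoint compact intervals in $[a,b]$ that avoid the critical values and have total length at least $b-a-\eta/2$. Let $\alpha>0$ be so small that $L\alpha$ is less than every gap between them. If all steps are at most $\alpha$, then on first reaching the top of one interval, $f(x_k)$ is still below the next one. Apply Step 1 at these successive stopping times. With Lemma~\ref{lem:steps}, the probability is at most
\[2^{q+1}e^{-(b-a-\eta/2-2(q+1)\kappa)/T}+(R+1)e^{-M/T}.\]
Since $2(q+1)\kappa=\eta/4$, it remains to take $M$ large.
\end{proof}

\subsection{Steering the Iterates}
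\begin{definition}
Let $K,K'\subseteq\Omega$ be nonempty compact sets. The \emph{cost} $d(K,K')$ is the infimum of all $c>0$ with the following property. For every $r>0$ there are $\rho,S>0$ such that, for small $\eps$, a run started within $\rho$ of $K$ comes within $r$ of $K'$ by time $S$ with probability at least $e^{-c/T}$.
\end{definition}

We identify points with singletons. Clearly $d(z,z)=0$. Restarting at a hitting time shows that $d$ satisfies the triangle inequality.

\begin{lemma}\label{lem:steer}
Let $a\ge0$ and $S>0$. Suppose that for every $r>0$ there is a continuous $u:\Omega\to\R^n$ with $\norm u\le a$ such that every solution of
\begin{equation}\label{eq:control}
x'\in u(x)-D(x)-N_\Omega(x),\qquad x(0)\in K,
\end{equation}
comes within $r$ of $K'$ by time $S$. Then $d(K,K')\le a^2S/4$.
\end{lemma}
\begin{proof}
Fix $r$ and the corresponding $u$. Let $\PP'$ have density
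\[\prod_{t_k\le S}\exp\Big(-\frac{\inn{u(x_k)}{\xi_k}}{\sigma_k}-\frac{\norm{u(x_k)}^2}{2\sigma_k^2}\Big)\]
with respect to $\PP$. Under $\PP'$, the vector $\xi_k'=\xi_k+u(x_k)/\sigma_k$ is standard Gaussian and independent of $(\F_k,\zeta_k)$. The conditional law of $\zeta_k$ given $\F_k$ is unchanged. Thus $w_k=\sum_{j<k}\gamma_ju(x_j)+\tilde w_k$, where $\max_{t_k\le S}\norm{\tilde w_k}\to0$ in $\PP'$-probability as $\eps\to0$.

Consider any sequence of sample paths with $\eps\to0$, $\operatorname{dist}(x_0,K)\to0$ and $\max\norm{\tilde w_k}\to0$. Since $u$ is bounded, $Y$ converges to a Lipschitz path along a subsequence. By Lemma~\ref{lem:curves} and continuity of $u$, a further subsequence of $X$ converges to a solution of \eqref{eq:control}. Let $E$ be the event of coming within $2r$ of $K'$ by time $S$. It follows that $\PP'(E)\to1$ as $\eps,\rho\to0$, for runs started within $\rho$ of $K$.

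The relative entropy of $\PP'$ with respect to $\PP$ is
\[\mathsf H=\E'\sum_{t_k\le S}\frac{\gamma_k\norm{u(x_k)}^2}{4T_k}\le\frac{a^2(S+\eps)}{4(1-\eps)T}.\]
The data processing inequality gives $\log\PP(E)\ge-(\mathsf H+\log2)/\PP'(E)$, and the claim follows.
\end{proof}

The next lemma shows that the slope at a point controls the cost of reaching it from all directions.

\begin{lemma}\label{lem:radial}
For all $z$ and $R>0$ we have $d(\bar B(z,R),z)\le LR$. For each $z$,
\[d(\bar B(z,R),z)\le(\delta(z)+o(1))R\qquad\text{as }R\to0.\]
\end{lemma}
\begin{proof}
Suppose $a>0$ satisfies $\inn{g}{x-z}\ge-a\norm{x-z}$ for all $x\in\bar B(z,2R)$ and $g\in D(x)$. Take
\[u(x)=-2a\,\frac{x-z}{\max\{\norm{x-z},r\}}.\]
Every $\nu\in N_\Omega(x)$ has $\inn{\nu}{x-z}\ge0$. So along a solution of \eqref{eq:control} from $\bar B(z,R)$, the distance to $z$ decreases at rate at least $a$ while it exceeds $r$. Lemma~\ref{lem:steer} with $S=R/a$ bounds the cost by $(2a)^2S/4=aR$.

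We can always take $a=L$. By Lemma~\ref{lem:basic}(a), any $a>\delta(z)$ is admissible once $R$ is small.
\end{proof}

Consequently $d(x,y)\le L\norm{x-y}$, and $d$ is Lipschitz in both points. Moreover, for fixed $p$ and $z\in\Sigma$, we have $d(p,z)\le d(p,x)+o(\norm{x-z})$. So $d(p,\cdot)$ has slope zero on $\Sigma$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:flat}
d(p,z)=0\quad\text{whenever $p$ and $z$ lie in the same component of }\Sigma.
\end{equation}

\subsection{Round Trips to Stationary Points}
\begin{lemma}\label{lem:local}
Let $z\notin\Sigma$ and $\eta>0$. There is $y$ with $f(y)<f(z)$ and
\begin{equation}\label{eq:trip}
d(z,y)\le\eta\,(f(z)-f(y)),\qquad d(y,z)\le(1+\eta)(f(z)-f(y)).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=\delta(z)>0$, and fix $S$ with $\eta\delta(1+\delta S)>L$. Choose points $z_i\to z$ such that, with $\rho_i=\norm{z_i-z}$,
\[\frac{f(z)-f(z_i)}{\rho_i}\to\delta,\qquad\frac{z_i-z}{\rho_i}\to\omega.\]
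Let $x^i$ be any free curve from $z_i$. For $0\le t\le S$, put
\[v_i(t)=\frac{x^i(\rho_it)-z}{\rho_i},\qquad\varphi_i(t)=\frac{f(z)-f(x^i(\rho_it))}{\rho_i}.\]
These functions are uniformly Lipschitz. They satisfy $\varphi_i'=\norm{v_i'}^2$ and $\varphi_i\le(\delta+o(1))\norm{v_i}$.

For $x$ near $z$, every face of the cube containing $x$ also contains $z$. Hence $x-z$ is orthogonal to $N_\Omega(x)$, and Lemma~\ref{lem:basic}(a) gives $(\frac12\norm{v_i}^2)'=\varphi_i+o(1)$.

Let $(v,\varphi)$ be a uniform limit along a subsequence, and let $R=\norm v$. By weak lower semicontinuity of $\int\norm{v'}^2$ on every subinterval,
\[\varphi'\ge\norm{v'}^2,\qquad RR'=\varphi\le\delta R,\qquad v(0)=\omega,\qquad\varphi(0)=\delta.\]
Thus $\varphi\ge\delta$ and $R\ge1$, so $R'=\varphi/R$ is Lipschitz. Almost everywhere,
\[RR''=\varphi'-R'^2\ge\norm{v'}^2-R'^2\ge0.\]
So $R'$ is nondecreasing, starts at $\delta$, and never exceeds $\delta$. Therefore $R'=\delta=\norm{v'}$, which forces $v(t)=(1+\delta t)\omega$ and $\varphi(t)=\delta(1+\delta t)$.

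This limit does not depend on the subsequence or on the choice of free curves. Let $y_i$ be the position at time $\rho_iS$ of one free curve from $z_i$. Then all free curves from $z_i$ lie at that time in a closed ball $K_i$ around $y_i$ of radius $o(\rho_i)$. Lemma~\ref{lem:steer} with $u=0$ gives $d(z_i,K_i)=0$. By Lemma~\ref{lem:radial},
\begin{align*}
d(z,y_i)&\le d(z,z_i)+d(K_i,y_i)\le(L+o(1))\rho_i,\\
d(y_i,z)&\le\big(\delta(1+\delta S)+o(1)\big)\rho_i.
\end{align*}
Also $f(z)-f(y_i)=(\delta(1+\delta S)+o(1))\rho_i$. Take $y=y_i$ with $i$ large.
\end{proof}

\begin{lemma}\label{lem:trip}
For every $z\in\Omega$ there is $p\in P$ with $d(z,p)=0$ and $d(p,z)\le f(z)-f(p)$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. The points $y$ satisfying \eqref{eq:trip} form a compact set containing $z$. A minimizer of $f$ on this set is stationary. Otherwise Lemma~\ref{lem:local} and the triangle inequality would give a lower point of the set. By \eqref{eq:flat}, some $p\in P$ then satisfies \eqref{eq:trip}. Since $P$ is finite, one $p$ does so for a sequence $\eta\to0$.
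\end{proof}

We draw two consequences.

\begin{lemma}\label{lem:return}
Let $r,\kappa,M>0$. For small $\eps$ and every $t\ge0$, a run avoids $\bigcup_{p\in P}B(p,r)$ during the times $[t,t+e^{\kappa/T}]$ with probability at most $e^{-M/T}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:trip} and compactness of $\Omega$, there is $S$ such that every run enters this union by time $S$ with probability at least $e^{-\kappa/(2T)}$. Successive trials bound the probability of failure by $\exp(-ce^{\kappa/(2T)})$ for some $c>0$.
\end{proof}

\begin{lemma}\label{lem:pass}
Let a finite set $Z\supseteq P$ be partitioned into nonempty sets $Z_0$ and $Z_1$. Let $h$ be the minimum of $H$ on $Z_0\times Z_1$. Then there are $z_0\in Z_0$ and $z_1\in Z_1$ with $d(z_1,z_0)\le h-f(z_1)$.
\end{lemma}
\begin{proof}
Let $C$ be a component of $\{f\le h\}$ that meets both $Z_0$ and $Z_1$. For $i=0,1$, put
\[C_i=\{y\in C:\ d(y,z)=0\text{ and }d(z,y)\le f(y)-f(z)\text{ for some }z\in Z_i\}.\]
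Each $C_i$ is closed and contains $C\cap Z_i$. By Lemma~\ref{lem:trip}, the two sets cover the connected set $C$. So they share a point $y$. For the corresponding $z_0$ and $z_1$,
\[d(z_1,z_0)\le d(z_1,y)+d(y,z_0)\le f(y)-f(z_1)\le h-f(z_1).\qedhere\]
\end{proof}

\subsection{Counting Crossings}
\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $Z=P\cup\{x,y\}$. It suffices to prove the inequality with $6|Z|\eta$ in place of $\eta$. Choose $r_0\le\eta/L$ so that the balls $B(z,r_0)$, $z\in Z$, are disjoint. For $z\ne x,y$ let $U_z=B(z,r_0)$. Put
\[m_z:=\V(U_z)\,e^{f(z)/T},\qquad m_*:=\PP(x_0\notin U_x)\,e^{H(x,y)/T}.\]
We claim that for every partition $Z=Z_0\cup Z_1$ with $x\in Z_0$ and $y\in Z_1$, and for small $\eps$,
\begin{equation}\label{eq:cut}
\min_{z\in Z_1}m_z\le e^{6\eta/T}\max\Big\{m_*,\ \max_{z\in Z_0}m_z\Big\}.
\end{equation}
Granting this, start from $Z_0=\{x\}$ and repeatedly move a minimizing point of $Z_1$ into $Z_0$. After fewer than $|Z|$ moves the point $y$ is moved, and the lemma follows.

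Fix a partition, and take $h,z_0,z_1$ from Lemma~\ref{lem:pass}. Note that $h\le H(x,y)$.

\emph{Crossings from $Z_1$ to $Z_0$.} By Lemma~\ref{lem:radial}, $d(\bar U_{z_1},z_0)\le h-f(z_1)+\eta$. So there is an integer $S\ge1$ such that each $U_{z_1}$-entry is followed within time $S$ by a visit to $U_{z_0}$, with conditional probability at least $e^{-(h-f(z_1)+2\eta)/T}$. Call such an entry successful. Starting with the first, retain every $(S+2)$th successful entry, and denote these by $k_1<\dots<k_J<\tau$. Then
\begin{equation}\label{eq:lower}
\E J\ge\frac{m_{z_1}}{S+2}\,e^{-(h+2\eta)/T}.
\end{equation}
The run visits $U_{z_0}$ between any two consecutive retained entries.

\emph{Crossings from $Z_0$ to $Z_1$.} Let $R=e^{\kappa/T}$, with $\kappa$ from Lemma~\ref{lem:climb}. For $z\in Z_0$, call a $U_z$-entry \emph{exceptional} if the run restarted there does one of the following:
\begin{itemize}
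\item it reaches $\{f\ge h-\eta\}$ by time $R$;
\item it makes a step longer than $r_0$ by time $R$;
\item it avoids all the balls $U_{z'}$, $z'\in Z$, during the times $[1,R]$.
\end{itemize}
We have $f\le f(z)+\eta$ on $U_z$. Apply Lemmas~\ref{lem:climb}, \ref{lem:steps} and~\ref{lem:return}, the last two with $M$ large. They bound the conditional probability of being exceptional by $3e^{-(h-f(z)-3\eta)/T}$. This bound is trivial when $h\le f(z)+3\eta$.

Consider an interval of indices $(k_{i-1},k_i]$ with $2\le i\le J$, or the interval $[0,k_1]$ if $J\ge1$ and $x_0\in U_x$. It contains a visit to a ball of $Z_0$, and it ends in a ball of $Z_1$. Let $\ell$ be its last index with $x_\ell\in U_z$ for some $z\in Z_0$. Let $\ell'$ be the next index at which the run is in one of the balls, say $U_{z'}$. Then $z'\in Z_1$.

The $U_z$-entry in the block of $\ell$ is exceptional. Indeed, if $\ell'$ comes more than time $R$ after this entry, the third condition holds. Otherwise, consider the polygon $z,x_\ell,\dots,x_{\ell'},z'$. It contains a point with $f\ge H(z,z')\ge h$, so one of the first two conditions holds.

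A block meets at most two of these intervals, so each exceptional entry arises at most twice. Hence
\begin{equation}\label{eq:upper}
\E J\le\PP(x_0\notin U_x)+6\,e^{-(h-3\eta)/T}\sum_{z\in Z_0}m_z.
\end{equation}
For small $T$, the bounds \eqref{eq:lower} and \eqref{eq:upper} give \eqref{eq:cut}.
\end{proof}

\begin{remark}
Analyticity enters this paper only through Lemma~\ref{lem:basic}. That lemma also holds when $f$ is Lipschitz near $\Omega$ and definable in an o-minimal structure, with $D$ the Clarke subdifferential. Part (a) is then proved in \cite{BDL}, part (b) in \cite{DDKL}, and part (c) has the same proof. All three theorems therefore hold for such functions as well.
\end{remark}

\section{Proof of the Gibbs and Arrhenius Laws}\label{sec:gibbs}
We first use the balance lemma to describe how far a run travels in a given time. Below, $C$ denotes constants that do not depend on the run.

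\begin{lemma}[Confinement]\label{lem:confine}
Let $h>\eta>0$. For small $\eps$ and all $t\ge1$, the expected number of blocks containing an index with $t_k\le t$ and $f(x_k)\ge f(x_0)+h$ is at most $te^{-(h-\eta)/T}$.
\end{lemma}
\begin{proof}
Fix $x\in\Omega$, and let $F=\{f\ge f(x)+h-\eta/3\}$. Apply Lemma~\ref{lem:balance} with tolerance $\eta/3$ to the pairs $(x,y)$ with $y\in F$. Cover $F$ by finitely many of the balls $U_y$. Choose a radius for $U_x$ that is admissible for all these pairs and is at most $\eta/(3L)$.

Let $\tau$ be the first index with $t_k>t$, so that $\V(U_x)\le t+1$. For runs started in $U_x$, we have $\{f\ge f(x_0)+h\}\subseteq F$ and
\[\V(F)\le C(t+1)e^{-(h-2\eta/3)/T}.\]
This proves the bound for such runs. Finitely many of the balls $U_x$ cover $\Omega$.
\end{proof}

\begin{lemma}[Exploration]\label{lem:explore}
Let $h,\eta,r>0$. For small $\eps$, with probability at least $1-e^{-\eta/(5T)}$, a run does one of the following by time $e^{(h+5\eta)/T}$: it reaches $\{f<f(x_0)-\eta\}$, or it comes within $r$ of every point of $W(x_0,h)$.
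\end{lemma}
\begin{proof}
By compactness, it suffices to treat runs started in a small ball $U_x$ around a fixed point $x$. Take its radius at most $\eta/(2L)$. By \eqref{eq:wells}, $W(x_0,h)\subseteq W(x,h+\eta)$. Cover the latter set by finitely many balls $B(y,r/2)$ centered in it.

Put $t=e^{(h+5\eta)/T}$. It is enough to show, for each center $y$, that the run avoids both $B(y,r/2)$ and $\{f<f(x_0)-\eta\}$ up to time $t$ with probability at most $Ce^{-\eta/(4T)}$. We may assume $y\ne x$.

Let $c=f(x)+h+\eta$, so that $H(x,y)\le c$. Define the compact sets
\[F=\{f\ge c+\eta/2\},\qquad K=\{z\in W(x,h+2\eta):f(z)\ge f(x)-2\eta\}\setminus B(y,r/2).\]
Let $\tau$ be the first index with $x_k\in B(y,r/2)$ or $t_k>t$. Small balls around $y$ have no entries. So Lemma~\ref{lem:balance} for the pair $(y,z)$, with tolerance $\eta/8$, gives
\begin{equation}\label{eq:green}
\V(U_z)\le e^{(H(y,z)-f(z)+\eta/8)/T}
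\end{equation}
for each $z\ne y$ and each small enough ball $U_z$ around $z$. On $K$ we have $H(y,z)\le c+\eta$. A finite cover therefore yields
\[\V(K)\le Ce^{(h+4\eta+\eta/8)/T}.\]

Next apply Lemma~\ref{lem:balance} to the pairs $(x,z)$ with $z\in F$. Take a finite cover of $F$, and shrink $U_x$ accordingly. Together with \eqref{eq:green} for $z=x$, this gives
\[\V(F)\le Ce^{(f(x)-c-\eta/2+\eta/8)/T}\,\V(U_x)\le Ce^{-\eta/(4T)}.\]

By Lemma~\ref{lem:steps}, we may disregard steps longer than $\eta/(2L)$. Suppose the run avoids $F$, $B(y,r/2)$ and $\{f<f(x_0)-\eta\}$ up to time $t$. Then the polygon through $x$ and the iterates lies in $\{f\le c+\eta\}$, so the iterates stay in $K$. There are then at least $t-1$ entries of $K$. By Markov's inequality, this has probability at most $Ce^{-7\eta/(8T)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
In both parts it suffices to obtain an error that is a fixed multiple of $\eta$, for small $\eta$.

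\emph{Gibbs law.} Let $\tau$ be the first index with $t_k\ge t$, where $t\ge1$. The step sizes in a block sum to at most $2$, so $t\,\pi(U')\le2\V(U')$ for every ball $U'$.

For a converse bound, fix $x$ and $r$. Free curves have speed at most $L$. By Lemma~\ref{lem:curves}, for small $\eps$, a run started in $B(x,r)$ remains in $B(x,2r)$ for time $\min\{1,r/(2L)\}$ with probability at least $\frac12$. Each moment belongs to at most two such sojourns that begin at entries. Thus $\V(B(x,r))\le Ct\,\pi(B(x,2r))$.

Divide the balance inequality by $t$ and let $t\to\infty$. For $x\ne y$ and $r,r'\le r_0$, we obtain
\begin{equation}\label{eq:ratio}
\pi(B(y,r'))\le Ce^{(f(x)-f(y)+\eta)/T}\,\pi(B(x,2r)).
\end{equation}

Let $x$ be a global minimum point. If $x\notin\bar U$, cover $\bar U$ by finitely many of the balls in \eqref{eq:ratio}. This gives
\[\pi(U)\le Ce^{(\min f-\inf_Uf+\eta)/T},\]
and the same bound is trivial if $x\in\bar U$.

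For the lower bound, take $x\in U$ with $f(x)\le\inf_Uf+\eta$. Cover $\Omega\setminus U$ by finitely many of the balls in \eqref{eq:ratio}, and take $r$ so small that $B(x,2r)\subseteq U$. Then
\[1-\pi(U)\le Ce^{(\inf_Uf-\min f+2\eta)/T}\,\pi(U).\]
These two estimates prove part i.

\emph{Arrhenius law.} Let $3\eta<\lambda$. Apply Lemma~\ref{lem:confine} with $h=\lambda-\eta$, and Lemma~\ref{lem:steps}. With probability tending to $1$, up to time $e^{(\lambda-3\eta)/T}$ we have $f(x_k)<f(x^*)+\lambda-\eta$, and all steps are at most $\eta/(2L)$. Then $H(x^*,x_k)<f(x^*)+\lambda$, so $x_k\in K$.

Conversely, take $y\in W(x^*,\lambda+\eta)\setminus K$. Apply Lemma~\ref{lem:explore} with $h=\lambda+\eta$ and $r<\operatorname{dist}(y,K)$. Since $x^*$ minimizes $f$ on $K$, both alternatives force the run to leave $K$ by time $e^{(\lambda+6\eta)/T}$.
\end{proof}

\section{Convergence Stability}\label{sec:stability}
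Assume \eqref{eq:schedule} throughout this section. Divide the indices into \emph{windows}, and put
\[I_j:=\{k:2^j\le t_k<2^{j+1}\},\qquad\mu_j:=\min_{k\in I_j}f(x_k).\]
When working with $I_j$ we use the temperature $T=\theta/(j\log2)$, so that $e^{\theta/T}=2^j$. For each $\eps$ and all large $j$, the iterations in $I_j\cup I_{j+1}\cup I_{j+2}$ form the beginning of an $\eps$-run at this temperature. Bounds of the form $e^{-c/T}$ with $c>0$ are summable in $j$.

\begin{lemma}\label{lem:windows}
Let $0<\eta<\theta/14$. Let $G(\eta,j_0)$ be the event that the following hold for all $j\ge j_0$ and all $k\in I_j$.
\begin{enumerate}[label=(\arabic*)]
\item $\norm{x_{k+1}-x_k}\le\eta/L$, and $f(x_\ell)\le f(x_k)+\theta+\eta$ for all $\ell\ge k$ in $I_j\cup I_{j+1}$.
\item $\mu_{j+1}\le f(x_k)+\eta$.
\item Either $\min\{\mu_j,\mu_{j+1}\}<f(x_k)-\eta/2$, or the iterates of $I_j\cup I_{j+1}$ come within $\eta$ of every point of $W(x_k,\theta-7\eta)$.
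\end{enumerate}
Then $\PP(G(\eta,j_0))\to1$ as $j_0\to\infty$, uniformly in the initial point. The same is true if the method is started inside $I_{j_0}$ and the earlier indices are omitted.
\end{lemma}
\begin{proof}
The bound on the steps follows from Lemma~\ref{lem:steps} with $M>\theta$.

Partition $\Omega$ into finitely many Borel cells of diameter at most $\eta/(2L)$. Restart the method at its first visit to each cell during $I_j$. If $x'$ is the first visit to the cell of $x_k$, then $|f(x')-f(x_k)|\le\eta/2$ and $W(x_k,\theta-7\eta)\subseteq W(x',\theta-6\eta)$.

For (1), use Lemma~\ref{lem:confine} with $t=2^{j+2}$, height $\theta+\eta/2$ and tolerance $\eta/4$. For (2), use it with height $\eta/2$ instead. If (2) fails, at least $2^j$ blocks are counted, so Markov's inequality applies. For (3), use Lemma~\ref{lem:explore} with $h=\theta-6\eta$ and $r=\eta$. Its time bound $e^{(\theta-\eta)/T}$ is less than $2^j$.

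In each case the probability of failure is $O(e^{-\eta/(5T)})$. Sum over the cells and over $j\ge j_0$.
\end{proof}

The next lemma prevents the small increases allowed by (2) from accumulating.

\begin{lemma}\label{lem:barrier}
Suppose $a$ is not a stationary value. If $\eta$ is small enough, depending only on $a$, $f$ and $\theta$, then on $G(\eta,j_0)$ the inequality $\mu_j\le a$ implies $\mu_{j+1}\le a$ for every $j\ge j_0$.
\end{lemma}
\begin{proof}
Choose $\eta$ so that $[a-(L+1)\eta,a]$ contains no stationary value. Suppose $\mu_j\le a<\mu_{j+1}$, and take $k\in I_j$ with $f(x_k)=\mu_j$. By (2), $\mu_j>a-\eta$.

By \eqref{eq:anchor}, the well $W(x_k,\theta/2)$ contains some $p\in P$ with $f(p)\le a$. Hence $f(p)<a-(L+1)\eta$. The first alternative in (3) is false, so some iterate of $I_j\cup I_{j+1}$ lies within $\eta$ of $p$. Its value is below $a-\eta<\min\{\mu_j,\mu_{j+1}\}$, a contradiction.
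\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:where}]
\emph{The limit set.} Almost surely, for every rational $\eta\in(0,\theta/14)$, the event $G(\eta,j_0)$ holds for some $j_0$. Fix such a sample path. By Lemma~\ref{lem:barrier}, the sequence $\mu_j$ crosses each non-stationary value upward only finitely often. These values are dense, so $\mu_j$ converges. Its limit is $\liminf f(x_k)=f_\infty$.

Let $p\in\Lambda$ with $f(p)=f_\infty$. By (1), we have $f\le f_\infty+\theta$ on $\Lambda$. The steps tend to $0$, so $\Lambda$ is connected. Hence $\Lambda\subseteq W(p,\theta)$.

Now let $H(p,y)<f(p)+\theta$, and take iterates $x_k$ tending to $p$. For small $\eta$, eventually $y\in W(x_k,\theta-7\eta)$. Since $\mu_j\to f(p)$, the first alternative in (3) eventually fails. Thus $\operatorname{dist}(y,\Lambda)\le\eta$ for all small $\eta$, and $y\in\Lambda$. In particular $f(y)\ge f(p)$, which proves $\dep(p)\ge\theta$.

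\emph{Convergence in probability.} By part i, $f_\infty$ is one of the finitely many stationary values. Fix such a value $a$, and fix $\alpha>0$. Since $\liminf f(x_k)=f_\infty$, it suffices to show that
\[\PP\big(f_\infty=a,\ f(x_k)>a+\alpha\big)\to0.\]
We may assume that $(a,a+\alpha]$ contains no stationary value.

Take $r\le\alpha/(2L)$ so that the balls $B(p,r)$, $p\in P$, are disjoint and Lemma~\ref{lem:balance} applies to all pairs of them with tolerance $\alpha/2$. Let $U$ be the union of those with $f(p)\le a$, and let $U'$ be the union of the others.

On the event $f_\infty=a$, the set $U$ is almost surely visited during $I_j\cup I_{j+1}$ for all large $j$. This follows from \eqref{eq:anchor} and (3), applied to a lowest iterate of $I_j$ with $\eta<r$. So for $k\in I_{j+2}$ it remains to bound the probability that $U$ is visited during $I_j\cup I_{j+1}$ while $f(x_k)>a+\alpha$.

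On this event, the last visit to $U$ before $k$ occurs $i$ blocks before the block of $k$, for some $0\le i\le2^{j+3}$. For each fixed $i$, restart the method at the first visit to $U$ in that block. Put $R=e^{\alpha/(10T)}$.

Suppose $i\le8R$. The restarted run must climb by $\alpha/2$ within time $8R+1$. By Lemma~\ref{lem:confine}, this has probability at most $(8R+1)e^{-\alpha/(4T)}$.

Suppose $i>8R$. The restarted run must avoid $U$ during the times $[1,i-1]$. Stop it at its first visit to $U$ at a time at least $1$, or when the time exceeds $i-1$. Its starting ball then has exactly one entry, so Lemma~\ref{lem:balance} gives
\[\V(U')\le|P|\,e^{-\alpha/(2T)}.\]
By Lemma~\ref{lem:return}, outside an event of probability $ie^{-M/T}$, each time interval $[m,m+R]$ with $m=1,\dots,i$ contains a visit to $U\cup U'$. Avoiding $U$ then requires at least $i/(4R)$ entries of $U'$. By Markov's inequality, the probability for this $i$ is at most
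\[\frac{4R|P|}{i}\,e^{-\alpha/(2T)}+ie^{-M/T}.\]

Summing over $i$ gives
\[O\big(R^2e^{-\alpha/(4T)}+jRe^{-\alpha/(2T)}+4^je^{-M/T}\big).\]
With $M>2\theta$, this tends to $0$ as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $I_{j_0}$ be the window containing $k_0$.

\emph{Stability.} Suppose $\dep(x^*)>\theta$. It suffices to treat $h$ with $\theta<h<\dep(x^*)$. Then $f\ge f(x^*)$ on $W(x^*,h)$. Choose $a>f(x^*)$ such that $(f(x^*),a]$ contains no stationary value and $a+\theta<f(x^*)+h$. Take $\eta$ as in Lemma~\ref{lem:barrier}, and so small that $a+\theta+2\eta\le f(x^*)+h$.

Let the initial point satisfy $f(x)\le a$ and $\norm{x-x^*}\le\eta/L$. On $G(\eta,j_0)$ we have $\mu_j\le a$ for all $j\ge j_0$. By (1), the polygon through $x^*$ and all the iterates lies in $\{f\le a+\theta+2\eta\}$. Hence it lies in $W(x^*,h)$, and $f(x^*)\le f_\infty\le a$. Almost surely $f_\infty$ is a stationary value, so it equals $f(x^*)$.

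\emph{Instability.} Suppose $\dep(x^*)<\theta$. Take $y$ with $f(y)<f(x^*)$ and $H(x^*,y)<f(x^*)+\theta$. Fix $\eta$ so small that, for all $x$ close to $x^*$,
\[y\in W(x,\theta-7\eta),\qquad f(y)+L\eta<f(x^*)-\eta/4.\]
If also $f(x)\le f(x^*)+\eta/4$, then on $G(\eta,j_0)$ both alternatives in (3) give
\[\min\{\mu_{j_0},\mu_{j_0+1}\}<f(x^*)-\eta/4.\]
Choose a non-stationary value $a\in(f(x^*)-\eta/4,f(x^*))$, and take $\eta'$ for it from Lemma~\ref{lem:barrier}. On $G(\eta,j_0)\cap G(\eta',j_0)$ we have $f_\infty\le a<f(x^*)$. Together with Lemma~\ref{lem:windows}, this proves part i.

\emph{Global convergence.} If $\theta>\theta^*$, only global minimum points have depth at least $\theta$. So Theorem~\ref{thm:where} gives $f(x_k)\to\min f$ in probability.

If $\theta<\theta^*$, take $x^*$ with $f(x^*)>\min f$ and $\dep(x^*)>\theta$. By the stability argument, there are a ball around $x^*$ and an index $k_0\ge1$ from which $f_\infty=f(x^*)$ has conditional probability at least $\frac12$. The Gaussian error has full support, so $x_{k_0}$ lies in this ball with positive probability.
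\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}
In the deterministic model of \cite{DLL}, stability depends only on the germ of $f$ at a point. Under Gaussian errors with a schedule \eqref{eq:schedule}, it depends on a global quantity, the depth. The kinks of $f$ change the behavior of the method at the scale of one step, but they do not change the exponential rates in Theorem~\ref{thm:gibbs}. Three matters are not settled here.

\begin{enumerate}
\item \emph{Borderline schedules and prefactors.}

Our estimates are accurate up to factors $e^{o(1)/T}$. They do not decide the cases $\dep(x^*)=\theta$ and $\theta=\theta^*$. Nor do they say how the method divides its time among minima of equal value. The example $f(x)=|x|$ suggests that the answers involve $\gamma_k$ and $\sigma_k$ separately.

\item \emph{Dominant minibatch noise.}

We require the isotropic Gaussian error to dominate the other random errors. Without this, even for smooth functions, the long-run distribution is governed by an energy that can differ from $f$ \cite{AIMM}. Does such an energy exist for every finite sum of piecewise analytic functions, and how does it depend on the kinks?

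\item \emph{Effective bounds.}

The threshold on $\eps$ comes from compactness arguments, so the theorems are asymptotic. It would be valuable to bound it in terms of the size and the weights of a network.
\end{enumerate}

\appendix
\section{Verifying Example~\ref{ex:main}}\label{app:example}
Write the iterates as $(u_k,v_k)$ and the computed gradient as $(g^u,g^v)$, using the value $0$ for the derivative of $|\cdot|$ at $0$. The transition density is bounded below on the interior of $\Omega$, so there is a unique stationary distribution $\pi$. By construction,
\[g^u\le\tfrac85\ \text{ everywhere},\qquad g^u\le-\tfrac25\ \text{ for }u>0,\qquad|g^v|\le\tfrac32,\qquad vg^v\ge\tfrac12|v|.\]

\begin{enumerate}
\item \emph{From any point, the strip $|v|\le4\gamma$ is reached in at most $2\gamma^{-2}$ steps on average.}

Outside the strip,
\[\E[v_{k+1}^2\mid\F_k]\le v_k^2-\gamma|v_k|+\tfrac{13}4\gamma^2\le v_k^2-\tfrac34\gamma^2.\]
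The claim follows by optional stopping.

\item \emph{For large $A$ and small $\gamma$, the set $\{u\ge\frac12\}$ is reached from any point in at most $e^{1/(10\gamma)}$ steps on average.}

Choose $j$ with $\gamma/2<2^{-j}\le\gamma$, and put
\[G=\big\{(u,v):\ \tfrac43\le2^jv\le\tfrac53,\ s'(4^ju)\le-A\big\}.\]
This set lies in the strip, and $g^u\le\frac32-A$ on it.

Suppose the current point is in the strip and has $u<\frac12$. Let $m=u-\gamma g^u$. Consider the part of $G$ whose first coordinate lies in $[m+2\gamma,m+3\gamma]$. For small $\gamma$, it is contained in $\Omega$, has area at least $\gamma^2/(480A)$, and lies within $9\gamma$ of the mean of the next unprojected point. So the next iterate falls in it with probability at least $c/A$, where $c\in(0,1)$ is an absolute constant.

Such a step does not decrease $u$. If it starts in $G$, it increases $u$ by at least $A\gamma$. Hence, from the strip, the set $\{u\ge\frac12\}$ is reached within $2+2/(A\gamma)$ steps with probability at least $(c/A)^{2+2/(A\gamma)}$. Fix $A$ with $2A^{-1}\log(A/c)<\frac1{10}$. Repeating this attempt, and using item 1 between attempts, proves the claim.

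\item \emph{From $\{u\ge\frac12\}$, the set $\{u\le0\}$ is reached within $N$ steps with probability at most $e^{-2/(5\gamma)}+Ne^{-4/(5\gamma)}$.}

Let $\Phi_k=\exp(-4u_k/(5\gamma))$. When $u_k>0$, the bound $g^u\le-\frac25$ and the Gaussian moment generating function give
\[\E[\Phi_{k+1}\mid\F_k]\le\Phi_k+e^{-4/(5\gamma)}.\]
The last term accounts for the projection at $u=1$. Since $\Phi_k\ge1$ when $u_k\le0$, the claim follows by optional stopping.

\item \emph{$\pi(\{u\le0\})\to0$ as $\gamma\to0$.}

Start the chain from $\pi$, and let $N=\lceil e^{1/(5\gamma)}\rceil$. By items 2 and 3 and Markov's inequality,
\[\pi(\{u\le0\})=\PP(u_N\le0)\le\frac{e^{1/(10\gamma)}}N+e^{-2/(5\gamma)}+Ne^{-4/(5\gamma)}\to0.\]
\end{enumerate}

\end{document}
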